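# Null controllability and time optimal control by finitely many actuators for heat equations with a power nonlinearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In dimension $d\ge2$, the linear heat equation is not null controllable by finitely many scalar controls, whatever their spatial profiles. We prove that a power nonlinearity removes this obstruction. Consider $y_t-\Delta y+ay+c|y|^{p-1}y=u$, with $c\ne0$ and $p>1$, on a bounded $C^2$ domain with Dirichlet boundary condition. We give $3d+4$ explicit smooth profiles, supported in any prescribed nonempty open subset, with which bounded scalar controls steer all sufficiently small initial states exactly to zero in any prescribed time. If $a\ge0$ and $c>0$, then time optimal controls exist for every continuous initial state vanishing on the boundary and every control bound $M$. In that case, in any time longer than the optimal one, zero is also reached by scalar controls taking only the values $\pm M$.

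## 1. Introduction

Throughout, $\Omega\subset\mathbb R^d$, $d\ge1$, is a bounded domain of class $C^2$, and $\omega\subset\Omega$ is open and nonempty. We fix $q\in[2,\infty)$ with $q>d$, and extend elements of $L^q(\omega)$ by zero. We write $\|\cdot\|_s$ for the norm of $L^s(\Omega)$, $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(\Omega)$, and $C_0(\Omega)$ for the continuous functions on $\overline\Omega$ that vanish on $\partial\Omega$.

We study the equation
$$
\begin{cases}
y_t-\Delta y+f(y)=u&\text{in }\Omega\times(0,\infty),\\
y=0&\text{on }\partial\Omega\times(0,\infty),\\
y(0)=y_0\in C_0(\Omega),
\end{cases}\tag{1.1}
$$
where $u(t)\in L^q(\omega)$. Its solution is denoted by $y(\cdot;y_0,u)$. The following hypotheses will be used.

- $(H_1)$ $f:\mathbb R\to\mathbb R$ is locally Lipschitz.
- $(H_2)$ $sf(s)\ge0$ for all $s\in\mathbb R$.
- $(H_3)$ For some $s_0>0$, $\gamma\in(0,1]$, $a\in\mathbb R$, $c\ne0$ and $p>1$, the function $f$ is of class $C^{1,\gamma}$ on $[-s_0,s_0]$, and $f(s)=as+cs^p$ on $[0,s_0]$.

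The absorption $|s|^{p-1}s$ satisfies all three. The nonlinearities $-|s|^{p-1}s$, $s^3-s$ and $s^2-s$ satisfy $(H_1)$ and $(H_3)$.

For a bounded closed convex set $U\subset L^q(\omega)$ containing $0$, consider the time optimal control problem
$$
(P_U)\qquad T_U(y_0)=\inf\{T\ge0:\ y(T;y_0,u)=0\text{ for some measurable }u\text{ with values in }U\}.
$$
When $U$ is the ball of radius $M$ in $L^q(\omega)$, we write $(P)$ and $T^*$. Under $(H_1)$ and $(H_2)$, Wang and Yan [17] proved that $(P)$ has optimal controls, and that each of them satisfies
$$
\|u^*(t)\|_q=M\quad\text{for a.e. }t\in(0,T^*).\tag{1.2}
$$

In $(P)$ the controller chooses an arbitrary function of $x$ at each instant. The classical bang-bang theory [10] concerns instead finitely many actuators,
$$
u(x,t)=\sum_{i=1}^N u_i(t)b_i(x),\qquad |u_i(t)|\le M,\tag{1.3}
$$
switched between their extreme values. For the linear heat equation with $d\ge2$, this version of the problem has no admissible control for most initial states (Proposition 1.3). Our main result shows that the semilinear equation behaves differently.

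**Theorem 1.1.** *Assume $(H_1)$ and $(H_3)$. There is a subspace $\mathcal B_0\subset C_c^\infty(\omega)$ of dimension at most $3d+4$, depending only on $\omega$ and $p$, with the following property. For every $M>0$ there is $C>0$ such that, if $0<T\le1/2$ and $y_0\in C_0(\Omega)$ satisfies*
$$
\|y_0\|_\infty\le\exp\Big(-\frac CT\log^2\frac1T\Big),\tag{1.4}
$$
*then there is a measurable $u:(0,T)\to\mathcal B_0$ with $|u|\le M$ for which the solution of (1.1) exists on $[0,T]$ and $y(T;y_0,u)=0$.*

With the sign condition, this has the following global consequences.

**Theorem 1.2.** *Assume $(H_1)$, $(H_2)$ and $(H_3)$. Let $\mathcal B\supset\mathcal B_0$ be a finite-dimensional subspace of $L^q(\omega)$, and let $U$ be a compact convex neighbourhood of $0$ in $\mathcal B$.*

*(i) The problem $(P_U)$ has an optimal control for every $y_0\in C_0(\Omega)$, and $T_U$ is finite and continuous on $C_0(\Omega)$.*

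*(ii) For every $T>T_U(y_0)$ there is a control with $y(T;y_0,u)=0$ whose values are extreme points of $U$, and which is a step function on $[0,T']$ for every $T'<T$.*

*(iii) Let $\mathcal B_0\subset\mathcal B_1\subset\cdots$ be finite-dimensional subspaces whose union is dense in $L^q(\omega)$. Put $U_j=\{v\in\mathcal B_j:\|v\|_q\le M\}$. Fix $y_0\ne0$, and let $u_j$ be optimal for $(P_{U_j})$. Then $T_{U_j}(y_0)\downarrow T^*$. The sequence $(u_j)$ is relatively compact in $L^q(\Omega\times(0,T^*))$, and its limit points are optimal for $(P)$.*

For the constraint (1.3), with $b_1,\dots,b_N$ a basis of $\mathcal B$, part (ii) gives $u_i(t)=\pm M$ for all $i$.

The condition $c\neq0$ cannot be dropped. This is the classical Müntz obstruction (see [2, 13]), and we include a short proof.

**Proposition 1.3.** *Let $d\ge2$ and $f(s)=as$, and let $\mathcal B\subset L^q(\Omega)$ be any finite-dimensional subspace. The initial states that can be steered to zero in finite time by bounded $\mathcal B$-valued controls form a meagre subset of $C_0(\Omega)$.*

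We now compare these statements with earlier work. The bang-bang theorems of [15, 17] rest on observability from measurable sets of times for heat equations with bounded potentials. This observability was recently extended to measurable subsets of space-time [18]. In these results the controls have infinitely many degrees of freedom at each instant, and the linear equation is already null controllable.

For controls of the form (1.3), the moment method of Fattorini and Russell [8] gives null controllability when $d=1$. In higher dimensions, the method of Agrachev and Sarychev [1] uses the nonlinearity to obtain approximate controllability; see [14] for parabolic equations. With finitely many multiplicative controls, [7] obtains approximate controllability in all dimensions and exact controllability in dimension one. Beauchard and Marbach [4] constructed a one-dimensional equation with a nonlocal nonlinearity that is null controllable although its linearization misses infinitely many directions. We know of no earlier null controllability theorem for a semilinear heat equation in dimension $d\ge2$ with finitely many fixed actuators.

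Our proof uses Coron's return method [5], with reference trajectories supported in $\omega$, as in [6]. We choose them so that the potential of the linearized equation is exactly affine in $x$ on a ball. There the potential is removed by the parabolic form of the Avron–Herbst transformation [3]. In the new variables, one fixed profile $b(x)$ acts as $b(x)e^{\xi(t)\cdot x}$ at chosen instants, and $\xi(t)$ can be steered. We let it scan a small grid, in the spirit of Khapalov's mobile controls [9], and recover the adjoint state on a ball by interpolation. A time iteration of Lebeau–Robbiano type [11, 12] then gives exact null controllability.

To pass from a ball to $\Omega$, we use an inequality for the adjoint equation
$$
\varphi_t+\Delta\varphi-V\varphi=0\ \text{ in }\Omega\times(0,\tau),\qquad \varphi=0\ \text{ on }\partial\Omega\times(0,\tau),\qquad\varphi(\tau)\in L^2(\Omega).\tag{1.5}
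$$

**Lemma 1.4** (Phung, Wang and Zhang [15]). *Let $O\subset\Omega$ be open and nonempty, and let $L>0$. There are $C>0$ and $\beta\in(0,1)$ such that, for $0<\tau\le1$ and measurable $V$ with $|V|\le L$, every solution of (1.5) satisfies*
$$
\|\varphi(0)\|_2\le e^{C/\tau}\|\varphi(0)\|_{L^2(O)}^{\beta}\|\varphi(\tau)\|_2^{1-\beta}.
$$

**Remark 1.5.** The profiles in $\mathcal B_0$ are specially chosen, and the proof uses the exact power in $(H_3)$. We do not claim that $3d+4$ is minimal. Theorem 1.2(ii) concerns times $T>T_U(y_0)$; we do not know whether the optimal controls of $(P_U)$ are themselves bang-bang.

Section 2 defines the actuators and collects the auxiliary estimates. Section 3 contains the proofs of the results above. The letter $C$ denotes positive constants that may depend on $\Omega$, $\omega$ and $f$, and may change from line to line.

## 2. Preliminary results

Let $z$ solve $z_t-\Delta z+Vz=F$ with Dirichlet boundary condition, where $|V|\le L$. Comparison with the heat semigroup gives
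$$
\|z(t)\|_\infty\le e^{Lt}\big(\|z(0)\|_\infty+t\|F\|_{L^\infty}\big).\tag{2.1}
$$
When $F=0$, it also gives
$$
\|z(t)\|_2\le e^{Lt}\|z(0)\|_2,\qquad \|z(t)\|_\infty\le e^{Lt}t^{-d/4}\|z(0)\|_2.\tag{2.2}
$$

We now define the actuators. Write $B_\rho$ for the ball of radius $\rho$ centred at the origin. After a translation, we may assume that $B_{5R}\subset\omega$ for some $R\le1/10$. Put $r=R/32$, and fix:

- unit vectors $e_0,\dots,e_d$ that span $\mathbb R^d$ and have sum zero;
- $\theta\in C_c^\infty(B_{5R})$ with $0\le\theta\le1$ and $\theta=1$ on $B_{4R}$, all of whose positive powers are smooth;
- $b\in C_c^\infty(B_r)$ with $0\le b\le1$ and $b=1$ on $B_{r/2}$.

The usual cutoffs built from $e^{-1/s}$ have smooth positive powers. Set
$$
Y_i(x)=\theta(x)(1+e_i\cdot x)^{1/(p-1)},\qquad
\mathcal B_0=\operatorname{span}\{b,\ Y_i,\ \Delta Y_i,\ Y_i^p:\ 0\le i\le d\}.\tag{2.3}
$$

A *pulse train* on an open interval is a family $\alpha_0,\dots,\alpha_d$ of nonnegative smooth functions with pairwise disjoint compact supports in that interval. To a pulse train we associate
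$$
Y(x,t)=\sum_i\alpha_i(t)Y_i(x),\qquad
g=a+cp\sum_i\alpha_i^{p-1},\qquad
E=cp\sum_i\alpha_i^{p-1}e_i,
$$
and the system of ordinary differential equations
$$
\xi'=E,\qquad X'=2\xi,\qquad \mu'=g-|\xi|^2.\tag{2.4}
$$

The first lemma shows that $Y$ is a controlled trajectory, and that the linearization along it is locally equivalent to the free equation.

**Lemma 2.1.** *Assume $(H_3)$, and consider a pulse train on $(0,\tau)$ with $Y\le s_0$.*

*(i) The function $u_Y=Y_t-\Delta Y+f(Y)$ takes values in $\mathcal B_0$.*

*(ii) Let $(\xi,X,\mu)$ solve (2.4) with $|X|\le R$, and let $\varphi$ solve (1.5) with $V=f'(Y)$. Define $\psi$ by*
$$
\varphi(x,t)=e^{\xi(t)\cdot x+\mu(t)}\,\psi(x-X(t),t).\tag{2.5}
$$
*Then $\psi$ is smooth and satisfies $\psi_t+\Delta\psi=0$ in $B_{3R}\times[0,\tau)$.*

*Proof.* At each time, at most one $\alpha_i$ is nonzero. Hence
$$
u_Y=\sum_i\big[(\alpha_i'+a\alpha_i)Y_i-\alpha_i\Delta Y_i+c\alpha_i^pY_i^p\big],\tag{2.6}
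$$
which proves (i). For the same reason, $f'(Y)=g(t)+E(t)\cdot x$ on $B_{4R}$. Substituting (2.5) into (1.5) on that ball gives
$$
\psi_t+\Delta\psi+(2\xi-X')\cdot\nabla\psi+\big[(\xi'-E)\cdot x+\mu'+|\xi|^2-g\big]\psi=0.
$$
The lower order terms vanish by (2.4). Smoothness follows from interior regularity for the heat equation. ∎

Next we show that $\xi$ can be steered freely, although the pulses are nonnegative.

**Lemma 2.2.** *Let $h>0$ and $\xi^-,\xi^+\in\mathbb R^d$. There is a pulse train on $(0,h)$ for which (2.4) carries $(\xi,X)$ from $(\xi^-,0)$ at time $0$ to $(\xi^+,0)$ at time $h$, and*
$$
|\alpha_i|+h|\alpha_i'|\le C\Big(\frac{|\xi^-|+|\xi^+|}{h}\Big)^{1/(p-1)}.\tag{2.7}
$$

*Proof.* Divide $(0,1)$ into $2d+2$ equal open intervals $I_0,\dots,I_{2d+1}$, with midpoints $\bar t_j$. Let $\rho_j\in C_c^\infty(I_j)$ be nonnegative, symmetric about $\bar t_j$, of integral one, and with smooth positive powers. Put $i(j)=\min\{j,2d+1-j\}$.

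Given $\nu_j\ge0$, define on $hI_j$
$$
\alpha_{i(j)}(t)=\Big(\frac{\nu_j\rho_j(t/h)}{|c|\,p\,h}\Big)^{1/(p-1)},
$$
and let the other $\alpha_i$ vanish there. The required terminal conditions are
$$
\operatorname{sgn}(c)\sum_j\nu_j\big(e_{i(j)},\,(1-\bar t_j)e_{i(j)}\big)=(\xi^+-\xi^-,\,-\xi^-).\tag{2.8}
$$

The left side is a linear map of $\nu\in\mathbb R^{2d+2}$. It is onto $\mathbb R^{2d}$, because each $e_i$ occurs with two different midpoints. It vanishes at $(1,\dots,1)$, because $\bar t_j+\bar t_{2d+1-j}=1$ and $\sum_ie_i=0$.

Apply a fixed right inverse, and then add a multiple of $(1,\dots,1)$. This gives a solution of (2.8) with $0\le\nu_j\le C(|\xi^-|+|\xi^+|)$, and (2.7) follows. ∎

The third lemma quantifies the interior regularity of the free equation. Let
$$
\mathcal I_n=\{m\in\mathbb N_0^d:\ m_1+\dots+m_d\le n\}.
$$

**Lemma 2.3.** *Let $0<\tau\le R^2$. Let $\psi$ be a real smooth solution of $\psi_t+\Delta\psi=0$ in $B_{3R}\times[0,\tau)$, with $|\psi|\le1$ on $B_{3R}\times[0,\tau/2]$.*

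*(i) For every $k\ge1$, we have $|\partial_t^k\psi|\le(Ck^2/\tau)^k$ on $B_R\times[0,\tau/4]$.*

*(ii) For every $n\ge1$ and $0<\varepsilon\le1$ there are real numbers $\kappa_m$, $m\in\mathcal I_n$, such that*
$$
\sup_{x\in B_r}\Big|\psi(x,0)-\sum_m\kappa_me^{\varepsilon m\cdot x}\Big|\le e^{C/\tau}4^{-n},\qquad
\sum_m|\kappa_m|\le e^{C/\tau}(C/\varepsilon)^n.
$$

*Proof.* (i) The standard interior estimate bounds $|\psi_t(x,t)|$ by $C\rho^{-2}$ times the supremum of $|\psi|$ on $(x+B_\rho)\times[t,t+\rho^2]$. Apply it to $\psi,\partial_t\psi,\dots,\partial_t^{k-1}\psi$ with $\rho=\sqrt\tau/(2k)$. This is possible since $k\rho\le R$ and $k\rho^2\le\tau/4$.

(ii) Let $G$ be the heat kernel of $\mathbb R^d$, and let $\eta\in C_c^\infty(B_{3R})$ equal one on $B_{2R}$. For $z\in B_{R/2}$, Duhamel's formula for $\eta\psi$ and an integration by parts give
$$
\begin{aligned}
\psi(z,0)={}&\int G(z-x,\tau/2)\,\eta(x)\psi(x,\tau/2)\,dx\\
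&+\int_0^{\tau/2}\!\!\int\psi(x,s)\big[2\nabla\eta(x)\cdot\nabla_xG(z-x,s)+G(z-x,s)\Delta\eta(x)\big]\,dx\,ds.
\end{aligned}
$$
For complex $z$,
$$
|G(z-x,s)|=(4\pi s)^{-d/2}\exp\frac{|\operatorname{Im}z|^2-|\operatorname{Re}z-x|^2}{4s}.
$$
If $|z|<R/2$ and $|x|\ge2R$, the exponent is at most $-R^2/(2s)$. Hence $\psi(\cdot,0)$ extends holomorphically to $\{z\in\mathbb C^d:|z|<R/2\}$, where it is bounded by $A=e^{C/\tau}$.

Substitute $z_j=\varepsilon^{-1}\log(1+\varepsilon\zeta_j)$. For $|\zeta|<R/4$ we have $|z|\le2|\zeta|$, so $\Phi(\zeta)=\psi(z,0)$ is holomorphic and bounded by $A$ on that ball. Let $Q$ be its Taylor polynomial of degree $n$ at the origin.

A point $x\in B_r$ corresponds to $\zeta_j=(e^{\varepsilon x_j}-1)/\varepsilon$, with $|\zeta|\le2r=R/16$. At such points, Cauchy's estimates give
$$
|\Phi-Q|\le A\sum_{j>n}4^{-j}\le A4^{-n}.
$$
They also bound each of the at most $(n+1)^d$ coefficients of $Q$ by $AC^n$. Expanding the powers of $(e^{\varepsilon x_j}-1)/\varepsilon$ in $Q$ yields the numbers $\kappa_m$. ∎

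The last lemma is needed only for Theorem 1.2.

**Lemma 2.4.** *Assume $(H_1)$ and $(H_2)$. Suppose that $y_0^j\to y_0$ in $C_0(\Omega)$ and that $u_j\to u$ weakly star in $L^\infty(0,T;L^q(\omega))$. Then $y(\cdot;y_0^j,u_j)\to y(\cdot;y_0,u)$ in $C([0,T];C_0(\Omega))$.*

*Proof.* By [17, Proposition 2.3], these solutions exist on $[0,T]$ and are uniformly bounded. Since $q>d/2$, the functions $\int_0^te^{(t-s)\Delta}(u_j-u)(s)\,ds$ are bounded in a Hölder space on $\overline\Omega\times[0,T]$. They tend to zero weakly, and therefore uniformly. The conclusion follows from Duhamel's formula, $(H_1)$ and Gronwall's inequality. ∎

## 3. Proofs of Theorems 1.1 and 1.2

We assume $(H_1)$ and $(H_3)$. The central step is an observability estimate, with a small remainder, from a single scalar output.

**Proposition 3.1.** *There are $K\ge1$, $\sigma>0$ and $C_0>0$ with the following property. For every sufficiently large integer $n$, and $\tau=K/n$, there is a pulse train on $(0,\tau)$ with $Y\le s_0$ and $|\alpha_i|+|\alpha_i'|\le1/n$, such that every solution of (1.5) with $V=f'(Y)$ satisfies*
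$$
\|\varphi(0)\|_2\le n^{C_0n}\int_0^\tau|\langle\varphi(t),b\rangle|\,dt+e^{-\sigma n}\|\varphi(\tau)\|_2.\tag{3.1}
$$

*Proof.* The number $K$ is fixed in Step 4. We take $n$ large depending on $K$, so that in particular $\tau\le R^2$. The constants $C$ below depend on neither $n$ nor $K$.

**Step 1. Construction of the pulse train.** Set
$$
h=n^{-d-5},\qquad \ell=\lceil2p(d+5)\rceil,\qquad \varepsilon=n^{-\ell},\qquad k=(\ell+1)n,\qquad J=\#\mathcal I_n\le(n+1)^d.
$$
Form a sequence $m^1,\dots,m^{kJ}$ by running through $\mathcal I_n$ exactly $k$ times, always in the same order. Put $m^0=m^{kJ+1}=0$. Note that $(kJ+1)h\le Cn^{-4}<\tau/4$.

Apply Lemma 2.2 on each interval $(jh,(j+1)h)$, $0\le j\le kJ$, and use no pulses afterwards. In this way the solution of (2.4) with zero initial data satisfies
$$
\xi(jh)=\varepsilon m^j,\qquad X(jh)=0\qquad(0\le j\le kJ+1),\tag{3.2}
$$
and $\xi=X=0$ for $t\ge(kJ+1)h$.

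Since $\varepsilon\le h^{2p}$ and $n\le1/h$, we have $\varepsilon n/h\le h^{2p-2}$. By (2.7),
$$
|\alpha_i|\le Ch^2,\qquad|\alpha_i'|\le Ch,\qquad |\xi|+|X|\le C\varepsilon n,\qquad |\mu|\le C.
$$
For large $n$, the stated bounds on the pulse train therefore hold, and Lemma 2.1 applies. Also $|V|\le\max_{[0,s_0]}|f'|$.

**Step 2. Recovery of exponential moments.** Normalize $\|\varphi(\tau)\|_2=1$, and put
$$
o(t)=\langle\varphi(t),b\rangle,\qquad S=\max_{0\le t\le\tau/4}|o(t)|.
$$
Let $\psi$ be given by (2.5). Then $\psi(\cdot,0)=\varphi(\cdot,0)$ on $B_{3R}$. By (2.2), $|\psi|\le C\tau^{-d/4}\le e^{C/\tau}$ on $B_{3R}\times[0,\tau/2]$.

For $m\in\mathcal I_n$, define
$$
F_m(t)=\int b(x)e^{\varepsilon m\cdot x}\psi(x,t)\,dx.
$$
If $m^j=m$, then (2.5) and (3.2) give $F_m(jh)=e^{-\mu(jh)}o(jh)$. Hence $|F_m|\le CS$ at the $k$ nodes
$$
t_i=(\vartheta+i)Jh,\qquad 0\le i\le k-1,
$$
where $\vartheta\in(0,1]$ depends on $m$.

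We evaluate at $t=0$ the Lagrange interpolation formula with these nodes. The absolute values of its weights have sum
$$
\sum_{i=0}^{k-1}\prod_{j\ne i}\frac{\vartheta+j}{|i-j|}\le\sum_{i=0}^{k-1}\frac{k!}{i!\,(k-1-i)!}=k2^{k-1}\le4^k.
$$
By Lemma 2.3(i), its remainder is at most
$$
\frac{t_0\cdots t_{k-1}}{k!}\max_{[0,\tau/4]}|F_m^{(k)}|\le e^{C/\tau}\Big(\frac{Ck^2Jh}{\tau}\Big)^k\le e^{C/\tau}n^{-k}.
$$
The last inequality holds for large $n$, because $k^2Jh/\tau\le Cn^{-2}$. Therefore
$$
|F_m(0)|\le C4^kS+e^{C/\tau}n^{-k}\qquad(m\in\mathcal I_n).\tag{3.3}
$$

**Step 3. Recovery of $\varphi(0)$ on a ball.** In the integral $\int b\,\psi(x,0)^2dx$, replace one factor $\psi(x,0)$ by the approximation of Lemma 2.3(ii). This gives
$$
\|\varphi(0)\|_{L^2(B_{r/2})}^2\le e^{C/\tau}\Big[(C/\varepsilon)^n\max_m|F_m(0)|+4^{-n}\Big].
$$
By the choice of $k$, for large $n$ we have $(C/\varepsilon)^nn^{-k}=(C/n)^n\le4^{-n}$. Using (3.3), we obtain, for some $C_1\ge2$,
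$$
\|\varphi(0)\|_{L^2(B_{r/2})}^2\le e^{C/\tau}4^{-n}\big(1+n^{C_1n}S\big).\tag{3.4}
$$

**Step 4. Conclusion.** We have $o'=\langle\varphi,Vb-\Delta b\rangle$, so $|o'|\le C$. Put $\mathcal O=\int_0^\tau|o|\,dt$. Averaging over intervals of length $\rho\le\tau/2$ gives $S\le\rho^{-1}\mathcal O+C\rho$. Take $\rho=n^{-C_1n}$, insert this bound in (3.4), and apply Lemma 1.4 with $O=B_{r/2}$. The result is
$$
\|\varphi(0)\|_2\le e^{C_2/\tau}2^{-\beta n}\big(1+n^{2C_1n}\mathcal O\big)^{\beta/2}\le e^{C_2n/K}2^{-\beta n}\big(1+n^{2C_1n}\mathcal O\big),
$$
with $C_2$ independent of $n$ and $K$. Choosing $\sigma=\frac\beta2\log2$, $K=\max\{1,C_2/\sigma\}$ and $C_0=2C_1$ proves (3.1). ∎

Until the end of the proof of Theorem 1.1, we replace $f$ outside $[-s_0,s_0]$ by its tangent lines at $\pm s_0$. Then $f'$ is bounded and $\gamma$-Hölder on $\mathbb R$. The solution that we construct will stay in $[-s_0,s_0]$, so it will also solve the original equation. Put
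$$
D=(2C_0+1)/\gamma,\qquad\delta_n=n^{-Dn}.
$$

**Proposition 3.2.** *Let $n$ be sufficiently large, and let $\tau=K/n$. If $y_0\in C_0(\Omega)$ and $\|y_0\|_\infty\le\delta_n$, there is $u\in L^\infty(0,2\tau;\mathcal B_0)$ whose state satisfies*
$$
|u|+|y|\le C/n\ \text{ in }\Omega\times(0,2\tau),\qquad \|y(2\tau)\|_\infty\le e^{-\sigma n/2}\delta_n.
$$

*Proof.* Take $Y$ from Proposition 3.1, extended by zero for $t\ge\tau$.

**Step 1. The linearized equation.** Consider
$$
w_t-\Delta w+f'(Y)w=v(t)b,\qquad w|_{\partial\Omega}=0,\qquad w(0)=y_0,
$$
where $|v|\le n^{C_0n}\|y_0\|_2$ on $(0,\tau)$ and $v=0$ afterwards. The attainable states $w(\tau)$ form a weakly compact convex subset of $L^2(\Omega)$. Let $w_*$ be its element of least norm.

If $w_*\neq0$, let $\varphi$ solve (1.5) with $\varphi(\tau)=w_*/\|w_*\|_2$. By minimality and (3.1),
$$
\begin{aligned}
\|w_*\|_2&=\min_v\langle w(\tau),\varphi(\tau)\rangle\\
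&=\langle y_0,\varphi(0)\rangle-n^{C_0n}\|y_0\|_2\int_0^\tau|\langle\varphi,b\rangle|\,dt
\le e^{-\sigma n}\|y_0\|_2.
\end{aligned}
$$
The resulting bound is trivial if $w_*=0$. Fix $v$ with $w(\tau)=w_*$. From (2.1) and (2.2),
$$
|v|+|w|\le Cn^{C_0n}\delta_n,\qquad \|w(2\tau)\|_\infty\le Cn^{d/4}e^{-\sigma n}\delta_n.\tag{3.5}
$$

**Step 2. The nonlinear error.** Put $u=u_Y+v(t)b$. This control takes values in $\mathcal B_0$ by Lemma 2.1. Let $y$ be its state, and let $z=y-Y-w$. Then $z(0)=0$, and
$$
z_t-\Delta z+\big[f(Y+w+z)-f(Y+w)\big]=-\big[f(Y+w)-f(Y)-f'(Y)w\big].
$$
The bracket on the left is a bounded potential times $z$. The right side is bounded by $C|w|^{1+\gamma}$. By (2.1), (3.5) and the choice of $D$,
$$
|z|\le Cn^{2C_0n}\delta_n^{1+\gamma}=Cn^{-n}\delta_n.
$$
Since $Y(2\tau)=0$, this and (3.5) give the bound on $y(2\tau)$ for large $n$. The bound on $|u|+|y|$ follows from the same estimates, (2.6) and $|\alpha_i|+|\alpha_i'|\le1/n$. ∎

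*Proof of Theorem 1.1.* Starting from a large integer $n_0$, define
$$
n_{j+1}=n_j+\Big\lfloor\frac{\sigma n_j}{4D\log n_j}\Big\rfloor.
$$
This sequence is strictly increasing, and $1+\log n_{j+1}\le2\log n_j$. Hence
$$
\log\frac{\delta_{n_j}}{\delta_{n_{j+1}}}\le D(n_{j+1}-n_j)(1+\log n_{j+1})\le\frac{\sigma n_j}2.
$$
So if $\|y_0\|_\infty\le\delta_{n_0}$, we can apply Proposition 3.2 with $n=n_0,n_1,\dots$ on consecutive time intervals.

For $N\ge n_0$, the interval $[N,2N)$ contains at most $C\log N$ of the $n_j$. The total time is therefore
$$
T_\infty=\sum_j\frac{2K}{n_j}\le C\sum_{i\ge0}\frac{\log(2^in_0)}{2^in_0}\le\frac{C\log n_0}{n_0}.
$$
On the $j$-th interval, $|u|+|y|\le C/n_j$. Thus $u$ is bounded, and $y(T_\infty)=0$ by continuity. We put $u=0$ afterwards, so that $y$ remains zero.

Finally, take $n_0=\lceil C_MT^{-1}\log(1/T)\rceil$. If $C_M$ is large, depending on $M$ but not on $T\in(0,1/2]$, then $T_\infty\le T$, $|u|\le M$ and $|y|\le s_0$. Moreover, $\log(1/\delta_{n_0})=Dn_0\log n_0$ is at most a constant times $T^{-1}\log^2(1/T)$. This gives (1.4). ∎

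*Proof of Theorem 1.2.* Controls are extended by zero after the state has reached zero. The set $U$ contains a ball of $\mathcal B_0$ centred at $0$, so Theorem 1.1 gives
$$
T_U(z)\to0\quad\text{as }\|z\|_\infty\to0.\tag{3.6}
$$
By concatenation, every $U$-valued control satisfies
$$
T_U(y_0)\le t+T_U\big(y(t;y_0,u)\big).\tag{3.7}
$$

(i) By $(H_2)$ and comparison, $|y(t;y_0,0)|\le e^{t\Delta}|y_0|$, which tends to zero uniformly as $t\to\infty$. Thus $T_U(y_0)$ is finite by (3.6) and (3.7).

On a bounded time interval, the $U$-valued controls form a weakly star sequentially compact set. Lemma 2.4 then shows that the infimum is attained and that $T_U$ is lower semicontinuous.

For upper semicontinuity, let $y_0^j\to y_0$, and apply an optimal control for $y_0$ to each $y_0^j$. The states at time $T_U(y_0)$ tend to zero. By (3.6) and (3.7), $\limsup_jT_U(y_0^j)\le T_U(y_0)$.

(ii) Each point of $U$ is a finite convex combination of extreme points. By rapid switching, every $U$-valued control on a bounded interval is therefore a weak star limit of step functions with extreme values.

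Put $t_j=(1-2^{-j})T$. We construct such a step function $u$ on $[0,t_j]$ by induction, keeping the property
$$
T_U\big(y(t_j;y_0,u)\big)<T-t_j.
$$
It holds for $j=0$. Suppose that it holds for $j$. Let $\widetilde u_j$ equal $u$ on $[0,t_j]$ and continue with an optimal control. Its state reaches zero before time $T$. Its state at time $t_{j+1}$ therefore lies in the set $\{T_U<T-t_{j+1}\}$, which is open by (i). By Lemma 2.4, this remains true when $\widetilde u_j$ is replaced on $[t_j,t_{j+1}]$ by a suitable step function with extreme values. This completes the induction.

The controls $\widetilde u_j$ converge weakly star to $u$ on $(0,T)$, and each of their states vanishes at time $T$. Lemma 2.4 gives $y(T;y_0,u)=0$.

(iii) The sequence $T_{U_j}(y_0)$ is nonincreasing and bounded below by $T^*$. The union of the $U_j$ is dense in the ball of radius $M$ of $L^q(\omega)$. An optimal control for $(P)$ is therefore the limit in $L^q(\Omega\times(0,T^*))$ of controls $v_j$ with values in $U_j$. By Lemma 2.4, (3.6) and (3.7),
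$$
T_{U_j}(y_0)\le T^*+T_{U_0}\big(y(T^*;y_0,v_j)\big)\longrightarrow T^*.
$$

Every subsequence of $(u_j)$ has a further subsequence that converges weakly star on $(0,T^*+1)$, say to $u^*$. By Lemma 2.4, $y(T^*;y_0,u^*)=0$, so $u^*$ is optimal for $(P)$. The bang-bang property (1.2) gives
$$
\int_0^{T^*}\|u_j\|_q^q\,dt\le M^qT^*=\int_0^{T^*}\|u^*\|_q^q\,dt.
$$
Since $L^q(\Omega\times(0,T^*))$ is uniformly convex, the convergence in this space is strong. ∎

We close the section with the linear case.

*Proof of Proposition 1.3.* For each positive integer $T$, consider the states that can be steered to zero at time $T$ by a $\mathcal B$-valued control with $\|u(t)\|_q\le T$. They form a closed, convex and symmetric subset of $C_0(\Omega)$. It suffices to show that this set has empty interior. If it does not, then by linearity every state can be steered to zero at time $T$ by some bounded $\mathcal B$-valued control.

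Let $(\phi_j)$ be an orthonormal basis of Dirichlet eigenfunctions of $-\Delta+a$, with eigenvalues $\lambda_j$. Let $u_k$ steer $\phi_k$ to zero, and put $W_k(z)=\int_0^Te^{zt}u_k(t)\,dt$. These are entire functions with values in the complexification of $\mathcal B$, and
$$
\langle W_k(\lambda_j),\phi_j\rangle=-\delta_{jk}.\tag{3.8}
$$
Let $N$ be the maximum over $z\in\mathbb C$ of the dimension of $\operatorname{span}\{W_k(z):k\ge1\}$. Then $1\le N\le\dim\mathcal B$. By (3.8), every eigenvalue has multiplicity at most $N$.

Fix a basis of $\mathcal B$. Choose $k_1,\dots,k_N$ and an $N\times N$ minor $H(z)$ of $(W_{k_1}(z),\dots,W_{k_N}(z))$ that is not identically zero. If $j\notin\{k_1,\dots,k_N\}$, then (3.8) shows that $W_j(\lambda_j)$ is not in the span of the vectors $W_{k_i}(\lambda_j)$. By the definition of $N$, those vectors are linearly dependent. Hence $H(\lambda_j)=0$.

The function $e^{-NTz}H(z)$ is bounded in the right half-plane. Blaschke's condition and the bound on the multiplicities give $\sum_{\lambda_j\ge1}1/\lambda_j<\infty$. For $d\ge2$, this contradicts Weyl's bound $\lambda_j\le Cj^{2/d}$. ∎
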